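# Proportional Maximum Likelihood Estimators for Participatory Budgeting: Up to Which Project?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rey and Endriss asked whether proportionality prevents a participatory budgeting rule from being a maximum likelihood estimator (MLE). For cost-based satisfaction, the answer depends on how "up to one project" is read. No neutral MLE is proportional up to any fixed number of the projects a group asks for. Yet there is a neutral MLE, for a low-noise model, that satisfies extended justified representation up to one project when that project may be any unfunded one.

## KEYWORDS

Participatory Budgeting; Maximum Likelihood Estimation; Proportionality

## 1 INTRODUCTION

In *participatory budgeting* (PB), residents vote on projects with different costs, and a voting rule picks an affordable set of them. A rule can be judged by how fairly it treats groups of voters, which leads to axioms of *proportionality*. It can also be judged by how well it recovers an objectively best set of projects from noisy votes, which leads to *maximum likelihood estimators* (MLEs). Rey and Endriss [10, 11] proved that two prominent proportional rules, the Method of Equal Shares and Sequential Phragmén, are not MLEs for any noise model. They asked whether this reflects a general conflict.

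Suppose a voter's satisfaction is the cost of the funded projects she approves of. Then those two rules are proportional only *up to one project*. A group that agrees on a set $T$, and whose share of the budget covers $T$, may receive less than $T$ is worth, but one more project would close the gap. The literature reads this in two ways. The additional project may be any unfunded project [3, Definition 3.5], or it may have to belong to $T$ [14, Definition 5]. Equal Shares satisfies both versions, so the choice can look like a technicality. We show that it decides the question for *neutral* rules, those that treat projects of equal cost alike.

**Contribution.** First, no neutral MLE guarantees proportional justified representation up to $k$ projects from $T$, for any constant $k$ (Theorem 2). Two distinct costs suffice, and assuming an exhaustive ground truth does not help.

Second, we construct a neutral MLE that satisfies extended justified representation up to one arbitrary project (Theorem 7). It works for all positive integer costs, with every feasible allocation admitted as a ground truth. Its noise model is designed for the purpose and has low noise.

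Our rule may underserve a group that wants only cheap projects by an amount comparable to the cost of an unrelated expensive project. Theorem 2 shows that a loss of this order is unavoidable for neutral MLEs, even on top of $k$ projects from $T$.

**Related work.** Rey and Endriss exclude individual proportional rules by showing that they violate weak reinforcement, a necessary condition due to Conitzer and Sandholm [5]. We instead compare allocations that distribute satisfaction in the same way but differ in cost. Peters and Skowron [8] used such comparisons against welfarist committee rules, and our cyclic exchange is in the spirit of cyclic monotonicity [12].

Our rule descends from Proportional Approval Voting (PAV) and its analysis by marginal contributions [1]. PAV itself is not proportional when costs differ [7]. For unit costs, Baychkov [2] studies PAV with a penalty on committee size, to which our rule reduces. Skowron [13] combines a cost penalty with an optimisation over payment systems to reach a relaxation of the core in PB. That optimisation couples the voters, whereas a log-likelihood is a sum of one term per ballot. Pivato [9] studies the general link between such sums and MLEs. Han et al. [6] address a different epistemic question, namely how well standard PB rules perform given many noisy votes.

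## 2 PARTICIPATORY BUDGETING

An *instance* $I=\langle\mathcal P,c,b\rangle$ has a nonempty finite set $\mathcal P$ of projects, a positive integer cost $c(p)$ for each project, and a positive integer budget $b$. We write $c(P)=\sum_{p\in P}c(p)$. An *allocation* $\pi\subseteq\mathcal P$ is *feasible* if $c(\pi)\le b$, and *exhaustive* if it is a maximal feasible set. A *profile* $\boldsymbol A=(A_1,\dots,A_n)$ lists the approval ballots $A_i\subseteq\mathcal P$ of $n\ge1$ voters.

A *rule* $F$ returns a nonempty set $F(I,\boldsymbol A)$ of feasible allocations. It is *neutral* if $F(I,\tau\boldsymbol A)=\tau F(I,\boldsymbol A)$ for every cost-preserving permutation $\tau$ of $\mathcal P$.

The *share* of a group $N$ of voters is $|N|\,b/n$. For a nonempty $T\subseteq\mathcal P$, the group is *$T$-cohesive* if all its members approve of all of $T$ and its share is at least $c(T)$. We use two axioms, relaxing extended justified representation (EJR) and proportional justified representation (PJR).

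- An allocation $\pi$ satisfies **EJR up to one project** [3, 7] if, for every $T$-cohesive group $N$ with $T\not\subseteq\pi$, there are $i\in N$ and $p\in\mathcal P\setminus\pi$ with $c(A_i\cap(\pi\cup\{p\}))>c(T)$.
- It satisfies **PJR up to $k$ own projects** if every $T$-cohesive group $N$ has
$$c\Big(\pi\cap\bigcup_{i\in N}A_i\Big)\ \ge\ c(T)-k\max_{p\in T}c(p).$$

As usual, a rule satisfies an axiom if all allocations it returns do. Already for $k=1$, the second axiom follows from each cost-based version of EJR or PJR in which the additional project comes from $T$. In particular, it is satisfied by Sequential Phragmén and by Equal Shares with cost-based or cardinality-based satisfaction [3].

## 3 THE EPISTEMIC APPROACH

A *noise model* specifies, for each instance and each feasible *ground truth* $\pi$, a probability distribution $\mathbb P(\cdot\mid\pi)$ over ballots. The *likelihood* of a profile is $L(\boldsymbol A,\pi)=\prod_i\mathbb P(A_i\mid\pi)$. A rule is an *MLE* if, for some noise model, it always returns exactly the feasible allocations of maximum likelihood. If the ground truth is assumed to be exhaustive, the maximum is taken over exhaustive allocations only.

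Call two ballot–allocation pairs *similar* if a cost-preserving permutation maps one to the other. The next lemma is the only property of MLEs that our impossibility uses. Its proof averages over symmetries, as Conitzer et al. [4] do for rankings.

**Lemma 1.** *Let $F$ be a neutral MLE, with or without the assumption of an exhaustive ground truth, and let $\pi\in F(I,\boldsymbol A)$. Let $\pi'$ be an allocation and $\rho$ a permutation of the voters such that $(A_i,\pi')$ is similar to $(A_{\rho(i)},\pi)$ for all $i$. Then $\pi'\in F(I,\boldsymbol A)$.*

*Proof.* A cost-preserving permutation maps $\pi$ to $\pi'$, so $\pi'$ is an admissible ground truth. For each such permutation $\tau$ of $\mathcal P$, let $m_\tau$ be the maximum likelihood of $\tau\boldsymbol A$. Neutrality gives $L(\tau\boldsymbol A,\tau\pi)=m_\tau$. If some $m_\tau$ is zero, then $F$ returns all admissible ground truths on $\tau\boldsymbol A$, and hence also on $\boldsymbol A$.

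Otherwise, note that $\prod_\tau\mathbb P(\tau A\mid\tau\pi)$, taken over all cost-preserving permutations, has the same value on similar pairs $(A,\pi)$. Therefore
$$\prod_\tau L(\tau\boldsymbol A,\tau\pi')=\prod_\tau L(\tau\boldsymbol A,\tau\pi)=\prod_\tau m_\tau>0.$$
Each factor on the left is at most $m_\tau$, so each equals $m_\tau$. Now take $\tau$ to be the identity. ∎

## 4 IMPOSSIBILITY RESULTS

**Theorem 2.** *For every integer $k\ge0$ there is an $\eta>0$ such that the following holds for infinitely many integers $\gamma$. There are an instance with costs in $\{1,\gamma\}$ and a profile on which every neutral MLE returns some allocation $\pi$ for which some $T$-cohesive group $N$ has*
$$c\Big(\pi\cap\bigcup_{i\in N}A_i\Big)\ <\ c(T)-k\max_{p\in T}c(p)-\eta\gamma. \tag{1}$$
*This remains true if the ground truth is assumed to be exhaustive.*

Adding projects to an allocation preserves PJR up to $k$ own projects, so we obtain:

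**Corollary 3.** *For any fixed $k$, no neutral rule satisfying PJR up to $k$ own projects is an MLE. This includes every neutral completion of Sequential Phragmén, and of Equal Shares with cost-based or cardinality-based satisfaction.*

We now prove Theorem 2. Call projects of cost $1$ *cheap* and projects of cost $\gamma$ *expensive*. The idea is that a group can claim cheap projects long before it is large enough to claim an expensive one. We use this gap to build a cycle of districts in which handing each district's outcome to the next saves money on both classes of projects. By Lemma 1 the result is still a winner, which will contradict an extremal choice of winner.

### 4.1 The Profile

Let $\varepsilon=1/300$. Fix an integer $g$ with $2^g\ge(k+2)/\varepsilon$, so that $g\ge10$. For any integer $\sigma\ge2(k+1)/\varepsilon$, put
$$\gamma=2^{32g}\sigma,\qquad \eta=\varepsilon/2^{32g+1}.$$
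Then $\eta$ does not depend on $\sigma$, and
$$k+1+\eta\gamma\le\varepsilon\sigma. \tag{2}$$

The table lists $\ell=86g+5$ pairs $(i,j)$ in order. The $t$-th pair defines the *main type* $t$, with parameters $x_t=2^i\sigma$ and $y_t=2^j\sigma$. Repeated pairs count as different types, and indices are read cyclically.

| Leg | Pairs | Range | Leading class |
|---|---|---|---|
| 1 | $(i,\ 32g-1)$ | $i=0$ up to $32g$ | cheap |
| 2 | $(32g,\ j)$ | $j=33g$ up to $43g$ | expensive |
| 3 | $(i,\ i-1)$ | $i=43g+1$ down to $32g$ | cheap |
| 4 | $(i,\ 33g)$ | $i=32g$ down to $0$ | expensive |
| 5 | $(0,\ j)$ | $j=33g-1$ down to $32g$ | none |

No step reduces a parameter by more than half. Thus $x_t/x_{t+1}-1$ and $y_t/y_{t+1}-1$ always lie in $[-1,1]$.

Among the steps starting in Legs 1 and 3, $x$ doubles $32g$ times, halves $11g+1$ times, and is otherwise unchanged. Among those starting in Legs 2 and 4, $y$ doubles $10g$ times, halves once, and is otherwise unchanged. Hence
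$$\sum_{t:\text{ cheap leads}}\Big(\frac{x_t}{x_{t+1}}-1\Big)=\sum_{t:\text{ expensive leads}}\Big(\frac{y_t}{y_{t+1}}-1\Big)=1-5g. \tag{3}$$

Let $a=2^{43g+1}\sigma$, the largest parameter, and define
$$W=2a(a+1),\quad B=(\ell+1)W,\quad \nu=B+2,\quad D=\nu\cdot a!,\quad Z=D(\ell B+1)(a+1)^{2D}.$$

Every voter will have share $1/\nu$ and approve of exactly $a$ cheap and $a$ expensive projects. A *district* consists of $D$ voters, so its share is $a!$. Different districts approve of disjoint sets of projects. There are two kinds.

- A district of **main type** $t$ is partitioned into *cheap blocks* of share $x_t$, and separately into *expensive blocks* of share $y_t$. Each block has $a$ projects of its class, approved of by exactly its members.
- An **auxiliary type** is given by integers $1\le w\le a$ and $0\le h\le a$, and by a class that is *capped at $h$*. There are $W$ such types. The district is partitioned into blocks of share $w$. Each block has $h$ projects of the capped class and $a$ of the other class, approved of by exactly its members. Each voter also has $a-h$ *private* projects of the capped class, approved of by her alone.

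The profile has $WZ$ districts of each main type and $Z$ districts of each auxiliary type. We set $b=a!\,(\ell+1)WZ$, so that indeed $b/n=1/\nu$. Finally, we add $b$ *dummy* projects of each class, approved of by nobody.

### 4.2 Choosing a Winner

Suppose that $F$ is a neutral MLE and that none of its winners on this profile admits a group satisfying (1).

A voter's *state* is the pair $(s,e)$ counting the funded cheap and expensive projects she approves of. *Spending* will always exclude dummy projects. A *rearrangement* changes which non-dummy projects are funded, while keeping the multiset of all voters' states and increasing the spending on neither class.

**Lemma 4.** *Every rearrangement of a winner can be topped up with dummy projects to give a winner.*

*Proof.* Add dummies until the number of funded projects in each class is as before. All ballots contain $a$ projects of each class. So an old and a new ballot–allocation pair with the same state are similar, and Lemma 1 applies. ∎

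For a main type $t$, define
$$C_t(s)=s/x_t,\qquad E_t(e)=\gamma e/y_t.$$
For an auxiliary type $t$, let $f(z)=\min(z,h)/w+\nu\max(z-h,0)$. If the cheap class is capped, put $C_t(s)=f(s)$ and $E_t(e)=\gamma e/w$. Otherwise put $C_t(s)=s/w$ and $E_t(e)=\gamma f(e)$.

We measure the spending in a district in units of its share $a!$. These functions then have two properties.

- **(a)** We can put all voters of a district of type $t$ in state $(s,e)$ by spending $C_t(s)$ on cheap and $E_t(e)$ on expensive projects. To do so, fund shared projects before private ones. Call this *uniform funding*.
- **(b)** Every allocation spends on the district's cheap projects at least the average of $C_t(s)$ over its voters' states, and likewise for expensive projects and $E_t(e)$. To see this, split each project's cost equally among its supporters. A private project costs a voter at least as much as a shared one of the same class.

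**Lemma 5.** *There is a winner in which, for each type $t$, some district is uniformly funded in a state $(s_t,e_t)$. Calling these districts* representatives *and writing $\theta_t=C_t(s_t)+E_t(e_t)$, we can ensure that:*

1. *$\sum_{t\text{ main}}\theta_t\le\ell+2$;*
2. *no private project is funded in a representative;*
3. *no permutation of the states among the representatives, with uniform funding, lowers the spending on one class without raising it on the other.*

*Proof.* Take a winner of minimum total spending, and let $\bar\theta_t$ be its average spending per district of type $t$. Feasibility gives $\sum_{t\text{ main}}\bar\theta_t\le\ell+1$, and $\bar\theta_t\le B$ for every type.

Fix $t$. By Markov's inequality, a fraction of at least $1/(\ell B+1)$ of the districts of type $t$ spend at most $\bar\theta_t+1/\ell$. A district has at most $(a+1)^{2D}$ possible multisets of states. By the choice of $Z$, some $D$ of these districts therefore have the same multiset, say $z_1,\dots,z_D$.

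Fund the $r$-th of them uniformly in state $z_r$. Their joint multiset of states is unchanged, and by (a) and (b) their joint spending rises on neither class. At least one of them still spends at most $\bar\theta_t+1/\ell$, and we make it the representative of $t$.

Doing this for all types is a rearrangement, so Lemma 4 yields another winner of minimum spending. Item 1 follows by summing over main types. Item 2 holds because $\theta_t\le B+1<\nu$. A permutation violating Item 3 would be a rearrangement, and would give a winner with smaller spending. ∎

### 4.3 The Cyclic Exchange

For $t$ in Legs 1–4, let $\alpha_t$ be the representative's spending on the leading class and $\beta_t$ its spending on the other class. Thus $\theta_t=\alpha_t+\beta_t$.

**Lemma 6.** *For every $t$ in Legs 1–4, we have $\alpha_t+\beta_t/2\ge1-\varepsilon$.*

*Proof.* **Leg 1.** Here $y_t=\gamma/2$, so $e_t\ge1$ implies $\beta_t\ge2$. If $e_t=0$, a cheap block receives exactly $s_t$ and is cohesive for $x_t$ cheap projects. Since (1) fails, (2) gives $s_t\ge x_t-k-\eta\gamma\ge(1-\varepsilon)x_t$. So $\alpha_t\ge1-\varepsilon$.

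**Legs 2 and 4.** Here $x_t\le\gamma$, while $y_t\ge2^g\gamma$ is a multiple of $\gamma$. Consider the auxiliary type with $w=y_t-1$ and the cheap class capped at $s_t$. Let $(s',e')$ be the state of its representative. By Item 2 of Lemma 5, $s'\le s_t$.

Swapping the states of the two representatives changes cheap and expensive spending by
$$(s_t-s')\Big(\frac1w-\frac1{x_t}\Big)\le0\qquad\text{and}\qquad\gamma(e'-e_t)\Big(\frac1{y_t}-\frac1w\Big),$$
respectively. The second change is negative if $e'>e_t$, so Item 3 gives $e'\le e_t$.

A block of the auxiliary representative receives exactly $s'+\gamma e'$. It is cohesive for expensive projects of total cost $y_t-\gamma$. Since (1) fails,
$$s_t+\gamma e_t\ \ge\ s'+\gamma e'\ \ge\ y_t-(k+2)\gamma\ \ge\ (1-\varepsilon)y_t.$$
The left side equals $\beta_tx_t+\alpha_ty_t$. Divide by $y_t$ and use $x_t\le y_t/2$.

**Leg 3.** Here $y_t=x_t/2$. Take the auxiliary type with $w=x_t-1$ and the expensive class capped at $e_t$. Its representative's state $(s',e')$ has $e'\le e_t$. A swap changes expensive spending by $\gamma(e_t-e')(1/w-1/y_t)\le0$ and cheap spending by $(s'-s_t)(1/x_t-1/w)$. Hence $s'\le s_t$.

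An auxiliary block is cohesive for $w$ cheap projects, so by (2),
$$s_t+\gamma e_t\ \ge\ s'+\gamma e'\ \ge\ x_t-1-k-\eta\gamma\ \ge\ (1-\varepsilon)x_t.$$
Dividing by $x_t$ finishes the proof. ∎

*Proof of Theorem 2.* Define the *excess* $\xi_t=\theta_t-(1-\varepsilon)$ in Legs 1–4, and $\xi_t=\theta_t$ in Leg 5. In Legs 1–4, Lemma 6 gives
$$0\le\beta_t\le2\xi_t\qquad\text{and}\qquad1-\varepsilon-\xi_t\le\alpha_t\le1+\xi_t.$$
So in every main representative, including those of Leg 5, the spending on each class is within $\varepsilon+2\xi_t$ of its *ideal value*. This value is $1$ if the class leads and $0$ otherwise.

Leg 5 has $g$ types, so Item 1 of Lemma 5 gives $\sum_t\xi_t\le g+2+\varepsilon\ell$. As $3\varepsilon\ell\le g$, we get
$$\sum_{t=1}^{\ell}(\varepsilon+2\xi_t)\le3\varepsilon\ell+2g+4\le3g+4. \tag{4}$$

Now give the state $(s_t,e_t)$ to the representative of type $t+1$, for all main types at once. Cheap and expensive spending change by
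$$\sum_{t=1}^{\ell} C_t(s_t)\Big(\frac{x_t}{x_{t+1}}-1\Big)\qquad\text{and}\qquad\sum_{t=1}^{\ell} E_t(e_t)\Big(\frac{y_t}{y_{t+1}}-1\Big).$$
With ideal values in place of $C_t(s_t)$ and $E_t(e_t)$, both sums would equal $1-5g$, by (3). Each bracket lies in $[-1,1]$, so by (4) both actual sums are at most $5-2g<0$. This contradicts Item 3 of Lemma 5. Since $\sigma$ can be arbitrarily large, so can $\gamma$. ∎

## 5 POSSIBILITY RESULTS

Theorem 2 leaves room for a rule whose error depends on projects outside $T$. We now construct one.

Given a ballot $A$ and any $\pi\subseteq\mathcal P$, list the projects of $A\setminus\pi$ **from most to least expensive**, with costs $c_1\ge c_2\ge\cdots$. Put $U_0=c(A\cap\pi)$ and $U_j=U_{j-1}+c_j$. The voter's *regret* is
$$R(A,\pi)=\sum_{j}\frac{c_j}{U_j}.$$
In words, we hand her the missing projects one at a time, and record the fraction of her satisfaction that each provides on arrival. If all costs are equal, this is a constant minus her PAV score.

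With $\lambda=1/(b+\tfrac12)$, define
$$d(A,\pi)=R(A,\pi)+\lambda\big(c(\pi)-c(A)\big).$$
The *Regret Rule* returns the feasible allocations that minimise $\sum_i d(A_i,\pi)$. It is clearly neutral.

**Theorem 7.** *The Regret Rule is an MLE, with all feasible allocations admitted as ground truths, and it satisfies EJR up to one project. Moreover, if it returns $\pi$ and all members of a nonempty group $N$ approve of a common project outside $\pi$, then*
$$\frac1{|N|}\sum_{i\in N}\Big(c(A_i\cap\pi)+\max_{q\in A_i\setminus\pi}c(q)\Big)\ >\ \frac{|N|\,b}{n}. \tag{5}$$

The decreasing order in the definition of regret yields the following two bounds. The lower one gives proportionality, and the upper one keeps the rule within budget.

**Lemma 8.** *For every $p\in A\setminus\pi$,*
$$\frac{c(p)}{U_0+c_1}\ \le\ R(A,\pi)-R(A,\pi\cup\{p\})\ \le\ \frac{c(p)}{U_0+c(p)}.$$

*Proof.* Let $p$ be the $h$-th project in the list. Funding it deletes the $h$-th term, adds $c_h$ to all earlier denominators, and leaves later terms unchanged. So
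$$\frac{R(A,\pi)-R(A,\pi\cup\{p\})}{c_h}=\frac1{U_h}+\sum_{j<h}\frac{c_j}{U_j(U_j+c_h)}.$$
For $j<h$ we have $c_j\ge c_{j+1}\ge c_h$. Hence $U_j+c_h\le U_{j+1}$ and $U_{j-1}+c_h\le U_j$, which gives
$$\frac1{U_j}-\frac1{U_{j+1}}\ \le\ \frac{c_j}{U_j(U_j+c_h)}\ \le\ \frac1{U_{j-1}+c_h}-\frac1{U_j+c_h}.$$
Summed over $j<h$, the two bounds telescope to $1/U_1-1/U_h$ and $1/(U_0+c_h)-1/U_h$. ∎

*Proof of Theorem 7.* **The budget constraint is redundant.** Let $\pi$ minimise $\sum_i d(A_i,\pi)$ over *all* subsets of $\mathcal P$. Removing a project $p\in\pi$ cannot help, so the upper bound of Lemma 8, applied to $\pi\setminus\{p\}$, gives
$$n\lambda\,c(p)\le\sum_{i:\,p\in A_i}\frac{c(p)}{c(A_i\cap\pi)}.$$
When we sum over $p\in\pi$, each voter contributes at most $1$. So $c(\pi)\le b+\frac12$, and $c(\pi)\le b$ by integrality. The Regret Rule therefore returns exactly the unconstrained minimisers.

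**Proportionality.** Let $\pi$ be returned, and let all of $N$ approve of $p\notin\pi$. Write $v_i$ for the $i$-th summand in (5). Adding $p$ cannot help, so the lower bound of Lemma 8 gives
$$\sum_{i\in N}\frac1{v_i}\le n\lambda<\frac nb.$$
The inequality between the arithmetic and harmonic means yields (5). If $N$ is $T$-cohesive and $T\not\subseteq\pi$, then (5) applies, and some $i\in N$ has $v_i>c(T)$. This is EJR up to one project.

**The noise model.** We look for a model of the form
$$\mathbb P(A\mid\pi)=\omega(A)\,\varphi^{\,d(A,\pi)},$$
with $0<\varphi<1$ and positive weights $\omega(A)$ that do not depend on $\pi$. The MLE of any such model is the Regret Rule. It remains to make the probabilities sum to $1$ for all feasible $\pi$ at once.

If $c(A)\le b$, all denominators in $R(A,\pi)$ are at most $b$. Put $\delta=1/b-\lambda$, and note that $0<\delta\le\lambda$. For such a ballot,
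$$d(A,\pi)\ \ge\ \delta\,c(A\setminus\pi)+\lambda\,c(\pi\setminus A)\ \ge\ \delta\,|A\,\triangle\,\pi|.$$
Let $m=|\mathcal P|$ and choose $\varphi$ with $\varphi^\delta\le1/(5m)$. For every feasible $\pi$,
$$\sum_{A\ne\pi,\ c(A)\le b}\varphi^{\,d(A,\pi)}\le\Big(1+\frac1{5m}\Big)^m-1<\frac14.$$

Give all ballots with $c(A)>b$ one common positive weight, small enough that their total probability is at most $\frac14$ for each feasible $\pi$. Since $d(\pi,\pi)=0$, the remaining weights must solve
$$\omega(\pi)=1-\sum_{A\ne\pi}\omega(A)\,\varphi^{\,d(A,\pi)}\qquad\text{for all feasible }\pi.$$
The right side maps weight vectors with entries in $[0,1]$ to vectors with entries in $[\frac12,1]$, and it is a contraction in the maximum norm. Its fixed point provides the required weights. ∎

This noise model gives every ballot positive probability. However, a voter reports the exact ground truth with probability at least $\frac12$, and we do not claim that this is realistic.

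The reliance on projects outside $T$ is visible in small examples. Let $b=4$, $c(p)=1$ and $c(q)=4$, with one ballot $\{p,q\}$ and three empty ballots. The Regret Rule funds nothing, although the first voter is $\{p\}$-cohesive. Still, on instances with costs in $\{1,\gamma\}$ it leaves every cohesive group less than $\gamma$ short. By Theorem 2, no neutral MLE reduces this to $o(\gamma)$, even when it is also forgiven $k$ projects from $T$.

## 6 OPEN PROBLEMS

Our lower bound relies on neutrality. Can a non-neutral MLE satisfy PJR up to one own project? The profile in Theorem 2 is enormous, and its two costs are far apart. Does the conflict already arise with costs $1$ and $2$? On the positive side, it remains open whether the guarantee of Theorem 7 is attainable under a natural model with substantial noise, or by an MLE that always returns exhaustive allocations.

## REFERENCES

[1] Haris Aziz, Markus Brill, Vincent Conitzer, Edith Elkind, Rupert Freeman, and Toby Walsh. 2017. Justified Representation in Approval-Based Committee Voting. *Social Choice and Welfare* 48, 2.

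[2] Anton Baychkov. 2026. Beyond the Limits of Welfarism: An Affordable Proportional Approval Voting Rule. arXiv:2611.33521.

[3] Markus Brill, Stefan Forster, Martin Lackner, Jan Maly, and Jannik Peters. 2023. Proportionality in Approval-Based Participatory Budgeting. In *Proceedings of AAAI*. arXiv:2302.03672.

[4] Vincent Conitzer, Matthew Rognlie, and Lirong Xia. 2009. Preference Functions that Score Rankings and Maximum Likelihood Estimation. In *Proceedings of IJCAI*.

[5] Vincent Conitzer and Tuomas Sandholm. 2005. Common Voting Rules as Maximum Likelihood Estimators. In *Proceedings of UAI*.

[6] Qishen Han, Artem Ivaniuk, Edith Elkind, and Lirong Xia. 2026. Truth-Revealing Participatory Budgeting. arXiv:2601.17538.

[7] Dominik Peters, Grzegorz Pierczyński, and Piotr Skowron. 2021. Proportional Participatory Budgeting with Additive Utilities. In *Proceedings of NeurIPS*. We follow the definition in the September 2020 version of arXiv:2008.13276.

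[8] Dominik Peters and Piotr Skowron. 2020. Proportionality and the Limits of Welfarism. In *Proceedings of EC*.

[9] Marcus Pivato. 2013. Voting Rules as Statistical Estimators. *Social Choice and Welfare* 40, 2.

[10] Simon Rey and Ulle Endriss. 2025. Epistemic Selection of Costly Alternatives: The Case of Participatory Budgeting. *Journal of Autonomous Agents and Multiagent Systems* 39, 1.

[11] Simon Rey and Ulle Endriss. 2025. Epistemic Selection of Costly Alternatives: The Case of Participatory Budgeting (Extended Abstract). In *Proceedings of AAMAS*. 3077–3079.

[12] Jean-Charles Rochet. 1987. A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context. *Journal of Mathematical Economics* 16, 2.

[13] Piotr Skowron. 2026. Core Up-To-One for Participatory Budgeting with Additive Utilities. arXiv:2609.15928.

[14] Piotr Skowron. 2026. Robust Proportionality Axioms for Additive Utilities. arXiv:2610.15516.
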